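# Normal cones and KKT conditions for convex feasible sets with arbitrarily many constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a convex feasible set with nonempty interior in an Asplund space, described by any number of inequalities with no continuity or regularity assumption. Suppose that, near the reference point, the supergradients of slightly violated constraints stay away from zero. We prove that the normal cone is generated by those limiting and horizon supergradients of single constraints which belong to it. For quasiconvex constraints all of them belong to it. This theorem characterizes Asplund spaces, and its pointwise form contains the normal cone theorem of Kabgani, Soleimani-damaneh and Zamani. For continuous constraints, one of which is active at each boundary point, we also determine when subgradients can replace supergradients: in $\mathbb R^n$, $n\ge3$, the corresponding theorem holds exactly when the number of constraints is below the covering number of the meager ideal. We derive KKT conditions and, for Lipschitz objectives, a sharp bound on the multipliers.

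**Keywords** Convex feasible set · Infinite programming · Convexificator · Normal cone · KKT conditions · Asplund space

## 1 Introduction

The starting point of this work is a theorem of Kabgani et al. (2017). Consider the problem

$$\min f(x)\quad\text{s.t.}\quad g_i(x)\le0,\quad i\in I,\tag{1}$$

where $X$ is a real Banach space, $I$ is any set, $f:X\to\mathbb R$ and $g_i:X\to[-\infty,\infty]$. Its feasible set and active index sets are

$$K:=\{x: g_i(x)\le0,\ i\in I\},\qquad I(x):=\{i\in I: g_i(x)=0\}.$$

For finitely many differentiable constraints on $\mathbb R^n$ with $K$ convex, Lasserre (2010) obtained the KKT conditions from Slater's condition and the nonvanishing of each active gradient. Dutta and Lalitha (2013) treated Clarke regular Lipschitz constraints, and Martínez-Legaz (2015) treated tangentially convex ones. Kabgani et al. (2017, Theorem 2) reached discontinuous constraints through the formula

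$$N_K(\bar x)=cl\,cone\Big(\bigcup_{i\in I(\bar x)}\partial^*g_i(\bar x)\Big).\tag{2}$$

They assume that $X=\mathbb R^n$, $I$ is finite, $K$ is convex and $int\,K\ne\emptyset$. Each inactive constraint must be upper semicontinuous at $\bar x$, and each active one must have an upper regular convexificator $\partial^*g_i(\bar x)$ not containing zero.

Later work on finite systems weakened the convexity of $K$ (Ho 2017), compared constraint qualifications (Chieu et al. 2018), and used oriented distances (Allevi et al. 2020) or strong subdifferentials (Lara and Ramos 2026). For infinite nonconvex systems, exact multiplier rules usually rest on uniformity in the index or on a qualification that couples the constraints; see Mordukhovich and Nghia (2013), Kabgani and Soleimani-damaneh (2018) and Pérez-Aros (2019). Caro et al. (2026) describe the normal cone for arbitrary families of convex or quasiconvex functions by means of $\varepsilon$-enlargements. They need no interior point, so their results and ours do not contain each other.

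We ask how far Lasserre's principle extends when the number of constraints and the dimension are unrestricted. Our qualification is a common lower bound on the supergradients of single constraints. It involves no convex combination of different constraints. For convex $K$ with nonempty interior we prove the following.

- In an Asplund space, this qualification alone ensures that $N_K(\bar x)$ is generated by limiting and horizon supergradients, for any family of functions (Theorem 1). The statement fails in every other Banach space (Theorem 2).
- A pointwise form holds under one further condition, which is automatic in the setting of (2). It contains (2) (Theorem 3 and Corollary 1).
- The subgradient analogue holds for countably many continuous constraints, provided each boundary point has an active one. In $\mathbb R^n$, $n\ge3$, we find the exact cardinality at which it breaks down (Theorem 4).

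Two restrictions should be noted. Theorem 1 uses points near $\bar x$. Moreover, without quasiconvexity its generators are only those limiting vectors which lie in $N_K(\bar x)$. Example 1 shows that some such selection is unavoidable.

The method is to work with the infeasible set. This set is a union, and normals to a union can be traced to a single member without any qualification.

Section 2 collects the tools, and Sect. 3 introduces the constraint qualifications. Section 4 contains the normal cone formulas. KKT conditions and bounds on the multipliers are given in Sect. 5.

## 2 Preliminaries

We write $B(x,r)$ for a closed ball and $B^*$ for the dual unit ball. For $A\subseteq X^*$, $cone\,A$ is the convex cone generated by $A$, while $cl\,A$ and $\overline{co}\,A$ are its weak\* closure and weak\* closed convex hull.

For a convex set $C$ and $x\in C$, let $D_C(x)=\mathbb R_+(C-x)$. Its closure is the tangent cone $T_C(x)$, and its polar is the normal cone $N_C(x)$.

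For a closed set $F$ and $x\in F$, the Fréchet normal cone $\widehat N_F(x)$ consists of all $v$ with $\langle v,y-x\rangle\le o(\|y-x\|)$ for $y\in F$. The set of weak\* limits of sequences $v_k\in\widehat N_F(x_k)$ with $x_k\to x$ is denoted by $N^L_F(x)$. Such sequences are bounded. Clarke's derivative and gradient are $f^\circ$ and $\partial^{Cl}f$.

A Banach space is Asplund if every continuous convex function on it is Fréchet differentiable on a dense set. Reflexive spaces are examples. If $X$ is Asplund, then so is $X\times\mathbb R$, and $B^*$ is weak\* sequentially compact. We use three known facts.

**(F1)** In an Asplund space, let a convex Lipschitz function $\psi$ have a local minimum over a closed set $H$ at $q$. For each $\eta>0$ there are $q'\in H$ and $q''$, both within $\eta$ of $q$, with $0\in\partial\psi(q'')+\widehat N_H(q')+\eta B^*$ (Mordukhovich 2006, Theorem 2.33).

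**(F2)** If $F$ is closed in an Asplund space and $x\in F$, then $\partial^{Cl}dist(\cdot,F)(x)\subseteq\overline{co}\,(N_F^L(x)\cap B^*)$ (Mordukhovich 2006, Theorems 1.97, 2.35 and 3.57).

**(F3)** A Banach space which is not Asplund has an equivalent norm that is nowhere Fréchet differentiable (Deville et al. 1993, Sect. I.5).

The next lemma is a standard consequence of (F1).

**Lemma 1** *Let $H$ be closed in an Asplund space, $q\in H$ and $r,\varepsilon>0$. Suppose $\langle y^*,p-q\rangle\le\varepsilon r$ for all $p\in H\cap B(q,r)$. Then there are $q'\in H\cap B(q,r)$ and $v\in\widehat N_H(q')$ with $\|v-y^*\|\le3\varepsilon$.*

*Proof* Ekeland's principle gives $q_1\in H\cap B(q,r/2)$ minimizing $\psi=-y^*+2\varepsilon\|\cdot-q_1\|$ over $H\cap B(q,r)$. Apply (F1) at $q_1$ with $\eta<\min\{\varepsilon,r/2\}$. □

## 3 Supergradients and CQs

**Assumption 1** Throughout, $\bar x\in K\setminus int\,K$. Except in Theorem 2, $X$ is Asplund.

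For $g$ finite at $\bar x$, put $g^+(\bar x;d):=\limsup_{t\downarrow0}(g(\bar x+td)-g(\bar x))/t$.

**Definition 1** A closed set $\partial^*g(\bar x)\subseteq X^*$ is an upper regular convexificator (URC) of $g$ at $\bar x$ if $g^+(\bar x;d)=\sup_{\zeta\in\partial^*g(\bar x)}\langle\zeta,d\rangle$ for all $d$.

A URC need not exist. The following objects are defined for every $g:X\to[-\infty,\infty]$.

**Definition 2** Let $H(g)$ be the closure of $\{(x,s)\in X\times\mathbb R:s\le g(x)\}$. We call $(\xi,\beta)$ an *upper pair* of $g$ at $(x,s)\in H(g)$ if $(-\xi,\beta)\in\widehat N_{H(g)}(x,s)$.

Always $\beta\ge0$. For continuous real-valued $g$, the pair $(\xi,1)$ is an upper pair at $(x,s)$ exactly when $s=g(x)$ and $\xi$ is a Fréchet supergradient of $g$ at $x$. Pairs with $\beta=0$ account for jumps and infinite slopes.

**Definition 3** Consider all weak\* limits $(\xi,\beta)$ of sequences of upper pairs of $g_{i_k}$ at $(x_k,s_k)$, where $i_k\in I$, $x_k\to\bar x$ and $0<s_k\to0$. The set $\Gamma$ of *limiting supergradients* consists of the vectors $\xi$ so obtained with $\beta=1$. The set $\Gamma^\infty$ of *horizon supergradients* consists of those obtained with $\beta=0$.

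Limits along varying indices go back to Clarke (1983, Sect. 2.8). The restriction $s_k>0$ follows the outer subdifferential of Ioffe and Outrata (2008). For finitely many locally Lipschitz constraints, $\Gamma^\infty=\{0\}$ and $\Gamma\subseteq\bigcup_{i\in I(\bar x)}\partial^{Cl}g_i(\bar x)$.

**Definition 4** The Uniform Lasserre Constraint Qualification (ULCQ) holds at $\bar x$ if there are $c,r_0>0$ such that $\|\xi\|\ge c\beta$ for every upper pair of every $g_i$ at every $(x,s)$ with $\|x-\bar x\|<r_0$ and $0<s<r_0$.

In $\mathbb R^n$, ULCQ says precisely that $0\notin\Gamma$. It allows $0\in co\,\Gamma$; see Example 2.

## 4 Characterization of normal cone

### 4.1 Normal cone via supergradients

For a set $C$ and $x\in C\setminus int\,C$, put $F_C:=X\setminus int\,C$ and

$$S_C(x):=-N^L_{F_C}(x)\cap B^*,\qquad \kappa_C(x):=\limsup_{w\to x,\ w\ne x}\frac{dist(w,F_C)}{\|w-x\|}.$$

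Both depend on $C$ only through $int\,C$. The set $S_C(x)$ contains $0$ and is compact in finite dimension.

The first lemma adapts to arbitrary families the approximation of normals to a level set by subgradients (cf. Borwein et al. 1998). It does not need $K$ to be convex.

**Lemma 2** *If ULCQ holds at $\bar x$, then $S_K(\bar x)\subseteq\mathbb R_+\Gamma\cup\Gamma^\infty$.*

*Proof* The set $F:=F_K$ is the closure of $\bigcup_i\{g_i>0\}$. Hence

$$(x,s)\in H(g_i),\ s>0\ \Longrightarrow\ x\in F.\tag{3}$$

Let $u\in S_K(\bar x)$. Take $z_k\to\bar x$ and $u_k\to u$ weak\* with $-u_k\in\widehat N_F(z_k)$. Fix $k$ and put $\varepsilon=1/k$. Choose $r\in(0,\varepsilon)$ such that

$$\langle-u_k,x-z_k\rangle\le\varepsilon\|x-z_k\|,\qquad\forall x\in F\cap B(z_k,2r).$$

Since $z_k\in F$, there are $i\in I$ and $w\in B(z_k,r)$ with $g_i(w)>0$ and $|\langle u_k,w-z_k\rangle|\le\varepsilon r$. Then

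$$\langle-u_k,x-w\rangle\le3\varepsilon r,\qquad\forall x\in F\cap B(w,r).\tag{4}$$

Take $0<\delta<\min\{\varepsilon,g_i(w)\}$ and give $X\times\mathbb R$ the equivalent norm $\max\{\|x\|,2r|s|/\delta\}$. The ball of radius $r$ about $q=(w,\delta)\in H(g_i)$ is $B(w,r)\times[\delta/2,3\delta/2]$.

By (3) and (4), Lemma 1 applies to $H(g_i)$ and $y^*=(-u_k,0)$, with $3\varepsilon$ in place of $\varepsilon$. It gives an upper pair $(\xi_k,\beta_k)$ of $g_i$ at a point $(x_k,s_k)$ of this ball, with $\|\xi_k-u_k\|\le9/k$.

Thus $x_k\to\bar x$, $0<s_k\to0$ and $\xi_k\to u$ weak\*. By ULCQ the sequence $(\beta_k)$ is bounded, so a subsequence converges to some $\beta\ge0$. If $\beta>0$, then $u\in\beta\Gamma$. Otherwise $u\in\Gamma^\infty$. □

We next return from the complement to the set itself. For epi-Lipschitz sets, the symmetry between the normals of a set and of its complement is classical (Rockafellar 1979), as is the use of the distance to the complement (Hiriart-Urruty 1979). Part (ii) below is an instance of that symmetry. Part (i) is a quantitative form under a weaker hypothesis.

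**Lemma 3** *Let $x\in C\setminus int\,C$, $S=S_C(x)$ and $\kappa=\kappa_C(x)$.*

*(i) Suppose $\kappa>0$. If $f$ is Lipschitz near $x$ with constant $L$ and has a local minimum over $C$ at $x$, then $0\in\partial^{Cl}f(x)+(L/\kappa)\,\overline{co}\,S$.*

*(ii) If $C$ is convex and $int\,C\neq\emptyset$, then $\kappa>0$ and $N_C(x)=\mathbb R_+\overline{co}\,S$.*

*Proof* (i) Put $\rho=dist(\cdot,F_C)$. Fix $d\in X$ and $\tau>\sigma:=\sup_{u\in S}\langle u,d\rangle\ge0$. By (F2) and $\partial^{Cl}(-\rho)=-\partial^{Cl}\rho$, we have $(-\rho)^\circ(x;d)<\tau$.

Choose $w_k\to x$ with $\rho(w_k)/\|w_k-x\|\to\kappa$, and put $t_k=\rho(w_k)/\tau$. For large $k$,

$$\rho(w_k)-\rho(w_k+t_kd)<\tau t_k=\rho(w_k).$$

So $w_k+t_kd\in int\,C$, and therefore

$$0\le\frac{f(w_k+t_kd)-f(w_k)}{t_k}+\frac{L\|w_k-x\|}{t_k}.$$

Letting $k\to\infty$ and then $\tau\downarrow\sigma$ gives $f^\circ(x;d)+L\sigma/\kappa\ge0$. The weak\* compact convex set $\partial^{Cl}f(x)+(L/\kappa)\overline{co}\,S$ thus has a nonnegative support function, so it contains $0$.

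(ii) If $B(y,r)\subseteq C$, then $B(x+t(y-x),tr)\subseteq C$ for $0<t<1$. Hence $\kappa\ge r/\|y-x\|$. Applying (i) to $f=-v$ with $v\in N_C(x)$ proves the inclusion $\subseteq$.

Conversely, let $-u\in\widehat N_{F_C}(z)$. Take $\nu$ with $\langle\nu,y-z\rangle<0$ for all $y\in int\,C$. The half-space $\{y:\langle\nu,y-z\rangle\ge0\}$ lies in $F_C$, which forces $u\in\mathbb R_+\nu$. So $\langle u,y-z\rangle\le0$ for all $y\in C$. Passing to limits gives $S\subseteq N_C(x)$. □

**Theorem 1** *Let $K$ be convex with $int\,K\ne\emptyset$, and let ULCQ hold at $\bar x$. Then*

$$N_K(\bar x)=cl\,cone\big((\Gamma\cup\Gamma^\infty)\cap N_K(\bar x)\big).\tag{5}$$

*If every $g_i$ is quasiconvex, then*

$$N_K(\bar x)=cl\,cone(\Gamma\cup\Gamma^\infty).\tag{6}$$

*For $X=\mathbb R^n$ both closures can be omitted, and every extreme ray of $N_K(\bar x)$ is spanned by a vector of $\Gamma\cup\Gamma^\infty$.*

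*Proof* Lemmas 2 and 3(ii) give

$$S_K(\bar x)\subseteq(\mathbb R_+\Gamma\cup\Gamma^\infty)\cap N_K(\bar x),\qquad N_K(\bar x)=\mathbb R_+\overline{co}\,S_K(\bar x).$$

This proves (5). In $\mathbb R^n$ the set $co\,S_K(\bar x)$ is compact, so no closure is needed. The assertion on extreme rays follows.

Now let $g_i$ be quasiconvex, let $y\in K$, and let $(\xi,\beta)$ be an upper pair of $g_i$ at $(x,s)$ with $s>0$. Take $(x_k,s_k)\to(x,s)$ with $g_i(x_k)\ge s_k>0$. For $t>0$, the point $x_k$ lies between $y$ and $x_k+t(x_k-y)$. Since $g_i(y)\le0$, quasiconvexity gives $g_i(x_k+t(x_k-y))\ge s_k$.

Hence $(x+t(x-y),s)\in H(g_i)$ for all $t>0$, and so $\langle\xi,y-x\rangle\le0$. Passing to limits gives $\Gamma\cup\Gamma^\infty\subseteq N_K(\bar x)$, which proves (6). □

The class of spaces cannot be enlarged.

**Theorem 2** *A Banach space $X$ is Asplund if and only if (5) holds for every system on $X$ and every $\bar x$ satisfying the hypotheses of Theorem 1.*

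*Proof* One direction is Theorem 1. If $X$ is not Asplund, take the norm $|\cdot|$ from (F3), the single constraint $g=|\cdot|-1$, and $\bar x$ with $|\bar x|=1$. A nonzero upper pair can occur only at a point $(x,g(x))$. It then satisfies

$$\beta(g(y)-g(x))\le\langle\xi,y-x\rangle+o(\|y-x\|).$$

If $\beta=0$, this forces $\xi=0$. If $\beta>0$, it makes the convex function $g$ Fréchet differentiable at $x$, which is impossible. So all upper pairs vanish. ULCQ holds and $\Gamma\cup\Gamma^\infty=\{0\}$, whereas $N_K(\bar x)\ne\{0\}$. □

No other choice of subdifferential removes the intersection from (5).

*Example 1* On $\mathbb R^2$ let $g=\min\{x_1,x_2\}$ and $\ell=x_2-x_1$. The systems $\{g,\ell\}$, $\{g,-\ell\}$ and $\{\ell\}$ satisfy the hypotheses of Theorem 1 at $0$. Their normal cones are

$$cone\{(0,1),(-1,1)\},\qquad cone\{(1,0),(1,-1)\},\qquad cone\{(-1,1)\}.$$

Suppose (2) held for all three, with each convexificator replaced by a set depending only on the function. The first two cones meet only at $0$, so the set attached to $g$ lies in $\{0\}$. The first and third cones would then coincide, which is false.

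### 4.2 Normal cone via Dini derivatives and convexificators

For a pointwise formula, put $h_i:=g_i^+(\bar x;\cdot)$ for $i\in I(\bar x)$. Let $\Gamma_0$ and $\Gamma_0^\infty$ be the sets of Definition 3 for the family $(h_i)$ at the origin. We assume

$$\sup_{i\in I(\bar x)}h_i(d)<0\ \Longrightarrow\ d\in T_K(\bar x).\tag{7}$$

Condition (7) holds when $I$ is finite and the inactive constraints are upper semicontinuous at $\bar x$, since then $\bar x+td\in K$ for small $t>0$.

**Theorem 3** *Let $K$ be convex with $int\,K\ne\emptyset$, and let (7) hold. Suppose there is $c>0$ such that $\|\xi\|\ge c\beta$ for all upper pairs of all $h_i$. Then (5) holds with $\Gamma_0,\Gamma_0^\infty$ in place of $\Gamma,\Gamma^\infty$. So does (6) if every $h_i$ is quasiconvex. In $\mathbb R^n$ the closures can be omitted.*

*Proof* Put $T=T_K(\bar x)$ and $K'=\{d:h_i(d)\le0,\ i\in I(\bar x)\}$. The convex set $D_K(\bar x)$ has interior points, so $int\,T\subseteq D_K(\bar x)\subseteq K'$.

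Conversely, let $B(w,2r)\subseteq K'$, and fix $\varepsilon>0$ with $3\varepsilon<c(1-3\varepsilon)$. Every $(d,s)\in H(h_i)$ with $d\in B(w,r)$ has $s\le0$. Suppose $h_i(w)\ge-\varepsilon r$ for some $i$. Apply Lemma 1 to $H(h_i)$ with the maximum norm, $q=(w,-\varepsilon r)$ and $y^*=(0,1)$. It gives an upper pair with $\|\xi\|+|\beta-1|\le3\varepsilon$, contradicting $\|\xi\|\ge c\beta$. So $\sup_ih_i(w)<0$, and $w\in T$ by (7).

Therefore $int\,K'=int\,T$, and $S_{K'}(0)=S_T(0)$. Apply Lemma 2 to the family $(h_i)$ and Lemma 3(ii) to $T$. Since $N_T(0)=N_K(\bar x)$, we conclude as in Theorem 1. In the quasiconvex case, that proof shows that every vector of $\Gamma_0\cup\Gamma_0^\infty$ is nonpositive on $K'\supseteq D_K(\bar x)$. □

**Corollary 1** *Let $K$ be convex with $int\,K\ne\emptyset$, and let (7) hold. Suppose that the active constraints have URCs whose union $A$ satisfies $c:=\inf_{a\in A}\|a\|>0$. Then (2) holds.*

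*Proof* Let $(\xi,1)$ be an upper pair of $h_i$ at $(x,s)$, and let $\varepsilon>0$. For some $t>0$ and all $\|d\|\le1$, the point $(x+td,\,s+t\langle\xi,d\rangle+\varepsilon t)$ is outside $H(h_i)$. Thus

$$h_i(x+td)<s+t\langle\xi,d\rangle+\varepsilon t,\qquad\|d\|\le1.$$

The convex function $h_i$ is bounded above near $x$, hence continuous there, and so $h_i(x)\ge s$. Choose $a\in\partial^*g_i(\bar x)$ with $\langle a,x\rangle\ge s-\varepsilon t$. The displayed inequality gives $\|a-\xi\|\le2\varepsilon$. Hence $\|\xi\|\ge c$, and Theorem 3 applies.

Let $d$ satisfy $\langle a,d\rangle\le0$ for all $a\in A$. Then $h_i(x-td)\ge h_i(x)$ for all $x$ and $t>0$, so $H(h_i)-(td,0)\subseteq H(h_i)$. Every upper pair therefore has $\langle\xi,d\rangle\le0$. By the bipolar theorem, $\Gamma_0\cup\Gamma_0^\infty\subseteq cl\,cone\,A$, and hence $N_K(\bar x)\subseteq cl\,cone\,A$. The reverse inclusion holds because $h_i\le0$ on $D_K(\bar x)$. □

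For finite $I$, the condition $c>0$ means that no active URC contains zero. So Corollary 1 contains Theorem 2 of Kabgani et al. (2017).

Condition (7) can be avoided by using URCs at nearby points. Translate so that $0\in int\,K$, and let $\gamma$ be the Minkowski functional of $K$. It is convex and Lipschitz, $bd\,K=\{\gamma=1\}$, and $N_K(z)=\mathbb R_+\partial\gamma(z)$ for $z\in K\cap bd\,K$. The next lemma is a form of the well-known minimality of convex subdifferentials (Phelps 1993).

**Lemma 4** *Let $K$ be convex with $0\in int\,K$. Let $D\subseteq bd\,K$ be dense in $bd\,K$ near $\bar x$, and choose $u(z)\in\partial\gamma(z)$ for $z\in D$. Let $W$ be the set of weak\* limits of sequences $u(z_k)$ with $D\ni z_k\to\bar x$. Then $N_K(\bar x)=\mathbb R_+\overline{co}\,W$. In $\mathbb R^n$, $N_K(\bar x)=cone\,W$.*

*Proof* Clearly $W\subseteq\partial\gamma(\bar x)$. Let $v\in\partial\gamma(\bar x)$ and $d\in X$. Positive multiples of points of $D$ are dense near $\bar x$. So there are $d_k\to d$ such that $x_k=\bar x+d_k/k$ satisfies $z_k:=x_k/\gamma(x_k)\in D$ for large $k$.

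Since $\partial\gamma(z_k)=\partial\gamma(x_k)$, monotonicity gives $\langle u(z_k)-v,d_k\rangle\ge0$. A weak\* convergent subsequence yields $u\in W$ with $\langle u,d\rangle\ge\langle v,d\rangle$. Hence $\partial\gamma(\bar x)=\overline{co}\,W$. In $\mathbb R^n$ the set $W$ is compact. □

**Proposition 1** *Let $K$ be convex with $int\,K\ne\emptyset$. Suppose that the feasible boundary points at which some active constraint has a URC other than $\{0\}$ are dense in $bd\,K$ near $\bar x$. Then $N_K(\bar x)=cl\,cone\,V$, where $V$ consists of all weak\* limits of $t_k\zeta_k$ with*

$$t_k\ge0,\qquad K\ni z_k\to\bar x,\qquad i_k\in I(z_k),\qquad\zeta_k\in\partial^*g_{i_k}(z_k).$$

*Proof* By convexity of $K$, a URC of a constraint active at $z\in K$ lies in $N_K(z)$. Hence $V\subseteq N_K(\bar x)$. For the converse, apply Lemma 4 with $u(z)$ a positive multiple of a nonzero element of such a URC. □

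### 4.3 Normal cone via subgradients

With subgradients in place of supergradients, the number of constraints matters. In this subsection every $g_i$ is real-valued and continuous.

Call $(\xi,\beta)$ a *lower pair* of $g_i$ at $(x,s)$ if $(\xi,-\beta)$ is a Fréchet normal to $epi\,g_i$ there. For $\beta=1$, this means that $s=g_i(x)$ and $\xi$ is a Fréchet subgradient. Define $\Lambda$ and $\Lambda^\infty$ as in Definition 3, using lower pairs and $s_k\to0$. We assume:

**(a)** $K$ is convex, $int\,K\neq\emptyset$, and $I(z)\ne\emptyset$ for every $z\in bd\,K$.

**(b)** There are $c,r_0>0$ such that $\|\xi\|\ge c\beta$ for every lower pair of every $g_i$ at every $(x,s)$ with $\|x-\bar x\|<r_0$ and $|s|<r_0$.

The last requirement in (a) is condition (4) of Kabgani et al. (2017). For finite systems in $\mathbb R^n$ it is automatic, and (b) says that zero is not a limiting subgradient of any active constraint.

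Let $\mathrm{cov}(\mathcal M)$ be the least number of nowhere dense sets that cover $\mathbb R$. It satisfies $\aleph_1\le\mathrm{cov}(\mathcal M)\le2^{\aleph_0}$. No nonempty Polish space is covered by fewer than $\mathrm{cov}(\mathcal M)$ nowhere dense sets (see Bartoszyński and Judah 1995).

**Theorem 4** *(i) Assume (a) and (b). If $I$ is countable, or if $X$ is separable and $|I|<\mathrm{cov}(\mathcal M)$, then*

$$N_K(\bar x)=cl\,cone\big((\Lambda\cup\Lambda^\infty)\cap N_K(\bar x)\big).\tag{8}$$

*In $\mathbb R^n$ the closure can be omitted.*

*(ii) If $n\ge3$ and $|I|\ge\mathrm{cov}(\mathcal M)$, there is a continuous system on $\mathbb R^n$ satisfying (a) and (b) with $N_K(\bar x)\not\subseteq cl\,cone(\Lambda\cup\Lambda^\infty)$.*

*Proof* (i) The closed sets $\{z\in bd\,K:g_i(z)=0\}$ cover $bd\,K$. Let $U$ be the union of their interiors relative to $bd\,K$. A nonempty relatively open set missing $U$ would be a completely metrizable space covered by $|I|$ nowhere dense sets. Baire's theorem, or the fact just recalled, excludes this. So $U$ is dense in $bd\,K$.

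Let $z\in U$ with $\|z-\bar x\|<r_0$, let $u\in N_K(z)$, and let $\varepsilon>0$. Choose $i$ and $r\in(0,\varepsilon/2)$ such that $g_i=0$ on $bd\,K\cap B(z,2r)$. By (b), $g_i$ does not vanish identically on any nonempty open set near $z$. Since $z$ is a limit of interior points of $K$, there is $w\in K\cap B(z,r)$ with $g_i(w)<0$ and $\langle u,z-w\rangle\le\varepsilon r$. Then $\langle u,x-w\rangle\le\varepsilon r$ for all $x\in K$.

Take $0<\delta<\min\{\varepsilon/2,-g_i(w)\}$. Apply Lemma 1 with the norm $\max\{\|x\|,2r|s|/\delta\}$ to

$$H=epi\,g_i\cap(K\times\mathbb R),\qquad q=(w,-\delta),\qquad y^*=(u,0).$$

We obtain $(x,s)\in H$ and $(\xi,-\beta)\in\widehat N_H(x,s)$ with

$$\|x-z\|\le2r<\varepsilon,\qquad-\varepsilon<s<0,\qquad\|\xi-u\|\le3\varepsilon.$$

As $g_i(x)\le s<0$, the choice of $r$ gives $x\in int\,K$. So $H$ coincides with $epi\,g_i$ near $(x,s)$, and $(\xi,\beta)$ is a lower pair of $g_i$.

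Now apply Lemma 4 with $D=U$. By the preceding construction, each vector of $W$ is a weak\* limit of vectors $\xi_k$ from lower pairs $(\xi_k,\beta_k)$ at points tending to $(\bar x,0)$. By (b) the $\beta_k$ are bounded. Hence $W\subseteq\mathbb R_+\Lambda\cup\Lambda^\infty$, which proves (i).

(ii) We may add dummy variables and repeat constraints, so take $n=3$ and $|I|=\mathrm{cov}(\mathcal M)$.

*Step 1.* Let $Z\subseteq\mathbb R$ be nonempty, compact and nowhere dense. We construct a continuous $\varphi_Z:\mathbb R^2\to[0,\infty)$ that vanishes on $Z\times Z$ and satisfies

$$\sup_{\|x'-x\|\le\tau}\varphi_Z(x')\ge\varphi_Z(x)+\tau,\qquad\forall x\in\mathbb R^2,\ \forall\tau>0.\tag{9}$$

For $r>0$ put $\mu(r)=\inf_{a\in\mathbb R}\max_{a\le t\le a+r}dist(t,Z)$. This function is nondecreasing. It is positive because $Z$ is compact and nowhere dense, and $\mu(r)\ge r/2-\max_{z\in Z}|z|$. Hence $M_\varepsilon:=\sup_{t\ge\varepsilon}t/\mu(t/8)$ is finite for each $\varepsilon>0$. Define

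$$\omega(s)=\inf_{\varepsilon>0}(\varepsilon+M_\varepsilon s),\qquad\theta(x)=\omega(dist(x,Z\times Z)).$$

The function $\omega$ is concave and nondecreasing on $[0,\infty)$, and $\omega(s)\to\omega(0)=0$ as $s\downarrow0$. So $\theta$ is uniformly continuous. Also $\omega(\mu(t/8))\ge t$ for all $t>0$. Set

$$\varphi_Z(x)=\sup_p\ \inf_{t\ge0}\,[\theta(p(t))-t],$$

where $p$ runs over the 1-Lipschitz paths $[0,\infty)\to\mathbb R^2$ with $p(0)=x$. Taking $t=0$ shows that $\varphi_Z\le\theta$.

To see that $\varphi_Z\ge0$, let $x=(a,b)$. For $k\in\mathbb Z$ choose $a_k\in[a,a+2^k]$ and $b_k\in[b,b+2^k]$ at distance at least $\mu(2^k)$ from $Z$. During the time interval $[2^{k+1},2^{k+2}]$, move along segments from $(a_{k-1},b_{k-1})$ to $(a_k,b_{k-1})$ and then to $(a_k,b_k)$. Each segment has length at most $2^k$, so this defines a 1-Lipschitz path starting at $x$.

At each time $t$ of that interval, one coordinate of the path has distance at least $\mu(2^{k-1})\ge\mu(t/8)$ from $Z$. Thus $\theta(p(t))\ge t$, and $\varphi_Z(x)\ge0$.

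It follows that $\varphi_Z=0$ on $Z\times Z$. Translating paths shows that $\varphi_Z$ inherits the modulus of continuity of $\theta$. Finally, restarting a path $p$ at time $\tau$ gives

$$\varphi_Z(p(\tau))\ge\tau+\inf_{t\ge0}[\theta(p(t))-t].$$

Taking the supremum over $p$ proves (9).

*Step 2.* Cover $\mathbb R$ by $\mathrm{cov}(\mathcal M)$ nonempty compact nowhere dense sets, and let $Z$ run over the unions of two of them. The squares $Z\times Z$ cover $\mathbb R^2$. Consider the constraints

$$g_Z(x,y)=(\max\{y,0\})^2-\varphi_Z(x),\qquad(x,y)\in\mathbb R^2\times\mathbb R.$$

Then $K=\{y\le0\}$ and (a) holds. Take $\bar x=0$. By (9), every Fréchet subgradient of $g_Z$ has norm at least $1$, so (b) holds.

Through each point $(x,y,s)$ of $epi\,g_Z$ passes the differentiable curve

$$t\mapsto\big(x,\ y+t,\ s+g_Z(x,y+t)-g_Z(x,y)\big),$$

which stays in $epi\,g_Z$. So every lower pair at that point satisfies $\xi_3=2\beta\max\{y,0\}$. Consequently $\Lambda\cup\Lambda^\infty\subseteq\mathbb R^2\times\{0\}$, while $(0,0,1)\in N_K(0)$. □

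*Remark 1* In $\mathbb R^3$, formula (8) can therefore fail for constraints indexed by an interval. For $\aleph_1$ constraints, it can fail under the continuum hypothesis, and it holds under Martin's axiom with $2^{\aleph_0}>\aleph_1$. Theorem 1 has no such dependence on $I$.

## 5 KKT condition

### 5.1 KKT via the normal cone

As in Kabgani et al. (2017), $f$ is called a-pseudoconvex at $\bar x$ if $f(y)\ge f(\bar x)$ whenever $\lim_k\langle\eta_k,y-\bar x\rangle\ge0$ for some sequence $\eta_k\in co\,\partial^*f(\bar x)$.

**Theorem 5** *Under the hypotheses of Theorem 1, put $\Delta=(\Gamma\cup\Gamma^\infty)\cap N_K(\bar x)$. Let $f$ have a URC at $\bar x$, and suppose $f^+(\bar x;y-\bar x)<\infty$ for some $y\in int\,K$. If $\bar x$ solves (1), then*

$$0\in\overline{co}\,\partial^*f(\bar x)+cl\,cone\,\Delta.\tag{10}$$

*If $f$ is a-pseudoconvex at $\bar x$, then (10) is also sufficient. In $\mathbb R^n$ the closure of the cone can be omitted.*

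*Proof* At a solution, the convex function $f^+(\bar x;\cdot)$ has a minimum over $D_K(\bar x)$ at $0$. It is finite at an interior point of this cone. The Moreau–Rockafellar sum rule gives $0\in\overline{co}\,\partial^*f(\bar x)+N_K(\bar x)$, which is (10) by Theorem 1.

Conversely, (10) provides $\eta\in\overline{co}\,\partial^*f(\bar x)$ with $\langle\eta,y-\bar x\rangle\ge0$ on $K$. For each $y\in K$, this number is a limit of numbers $\langle\eta_k,y-\bar x\rangle$ with $\eta_k\in co\,\partial^*f(\bar x)$. Hence $f(y)\ge f(\bar x)$. □

For quasiconvex constraints $\Delta=\Gamma\cup\Gamma^\infty$. The same proof works with the generators of Theorem 3, Proposition 1 or Theorem 4(i), under their respective hypotheses.

### 5.2 Boundedness of KKT multipliers

For Lipschitz objectives, the necessary condition does not require convexity. It suffices that $\kappa_K(\bar x)>0$. This means that $K$ contains balls arbitrarily near $\bar x$ whose radii are a fixed fraction of the distance from their centers to $\bar x$.

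**Theorem 6** *Let $\kappa=\kappa_K(\bar x)>0$, and let ULCQ hold at $\bar x$. Suppose $\bar x$ is a local solution of (1) and $f$ is Lipschitz near $\bar x$ with constant $L$. Then*

$$0\in\partial^{Cl}f(\bar x)+\frac L\kappa\,\overline{co}\big((\mathbb R_+\Gamma\cup\Gamma^\infty)\cap B^*\big).$$

*In $\mathbb R^n$ there are finitely many $\zeta_j\in\Gamma\cup\Gamma^\infty$ and $\lambda_j\ge0$ with*

$$0\in\partial^{Cl}f(\bar x)+\sum_j\lambda_j\zeta_j,\qquad\sum_j\lambda_j\|\zeta_j\|\le\frac L\kappa.$$

*Proof* Combine Lemmas 2 and 3(i). In $\mathbb R^n$, use the compactness of $S_K(\bar x)$. □

The bound is attained for every $\kappa\in(0,1]$. Take $f=-x_2$ and the two constraints $\pm\sqrt{1-\kappa^2}\,x_1+\kappa x_2\le0$. Then $L=1$, $\kappa_K(0)=\kappa$, the constraint gradients are unit vectors, and the multipliers sum to $1/\kappa$.

When $\kappa=0$, multipliers may fail to exist. This happens at the origin for $f=x_1$ on the classical cusp $\pm x_2-x_1^3\le0$.

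### 5.3 An example

*Example 2* Let $X=\ell^2\times\mathbb R$ and $\bar x=0$. Minimize $f(x,y)=-y$ subject to

$$g_a(x,y)=\min\{y,\ y^2+\langle a,x\rangle\}\le0,\qquad\|a\|=1.$$

Since $\sup_ag_a=\min\{y,y^2+\|x\|\}$, the feasible set is $K=\{y\le0\}$. No $g_a$ has a URC at $0$, because its directional derivative is not convex.

At a point where $g_a>0$ we have $y>0$, and every supergradient has the form $(\lambda a,\,1-\lambda+2\lambda y)$ with $0\le\lambda\le1$. So ULCQ holds with $c=1/\sqrt2$.

The points $(0,y)$ with $y\downarrow0$ show that $(\pm a,0)\in\Gamma$. Hence $0\in co\,\Gamma$, and the Mangasarian–Fromovitz type condition fails. At the same points the violation is $y^2$ while the distance to $K$ is $y$, so there is no linear error bound either.

Theorems 1, 5 and 6 nevertheless apply. The points $(2ya,y)$ give $(0,1)\in\Gamma$. This vector generates $N_K(0)$, and (10) holds with multiplier $1$.
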